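\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Ge{\operatorname{Ge}}
\newcommand\NB{\operatorname{NB}}
\newcommand\cG{\mathcal G}
\newcommand\cB{\mathcal B}
\newcommand\gl{\lambda}
\newcommand\eps{\varepsilon}
\newcommand\bPhi{\overline\Phi}

\title[Sharp tail bounds for geometric variables]
{Sharp tail bounds for sums of independent geometric variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For sums of independent geometric variables with mean $\mu$ and all parameters
at least $p$, we find the largest possible upper tail probability at every
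threshold above $\mu$, and the largest possible lower tail probability at every
threshold up to $\mu-1/p$. We also give an explicit bound for the upper tail
with the best constant, and a bound by a normal tail.
\end{abstract}

\maketitle

\section{Introduction and notation}

Consider a sum $X=X_1+\dots+X_n$ of independent variables $X_i\sim\Ge(p_i)$;
thus $0<p_i\le1$ and $\P(X_i>k)=(1-p_i)^k$ for integers $k\ge0$.
For $\mu\ge1$ and $0<p<1$, let $\cG(\mu,p)$ be the class of all such sums, with
any number of terms, that satisfy
\begin{equation}
\E X=\sum_{i=1}^n\frac1{p_i}=\mu,\qquad \min_i p_i\ge p.
\end{equation}
Necessarily $n_0\le n\le\mu$, where $n_0:=\lceil p\mu\rceil$. We always assume
$n_0\le\mu$, so that the class is not empty.
Janson \cite[Theorem 2.3]{J} proved that
\begin{equation}\label{janson}
\P(X\ge\gl\mu)\le\gl^{-1}(1-p)^{(\gl-1-\ln\gl)\mu},
\qquad X\in\cG(\mu,p),\quad\gl\ge1.
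\end{equation}

Our main result, Theorem~\ref{Tmain}, replaces the right-hand side of
\eqref{janson} by the exact maximum over $\cG(\mu,p)$, for every $\gl>1$.
Theorem~\ref{Texpl} is a bound in closed form, which gains a factor of order
$(p\mu)^{-1/2}$ for fixed $\gl>1$. Theorem~\ref{Tnormal} uses the individual
$p_i$, and bounds $\P(X>j)$ by a normal tail for integers $j>\mu$.

(The best exponent for identically distributed terms is given by Jin, Li, Wang
and Zhou \cite{JLWZ}. Witt \cite{Witt} has bounds involving $\sum p_i^{-2}$, and
Marsiglietti and Melbourne \cite{MM} extend \cite[Theorems 2.1 and 3.1]{J} to
log-concave terms. These upper bounds all come from moment generating functions.
For stochastic comparisons of geometric sums with different means, see \cite{BEP}.)

We write $\NB(b,r)$ for the distribution of a sum of $b$ independent $\Ge(r)$
variables. Further, $\Gamma_a$ is a gamma variable with shape $a$ and scale 1
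($\Gamma_0:=0$), and $W,W',W_i$ are exponential with mean 1. Gamma and
exponential variables in different terms of a formula are independent.
For $\gl\ge1$, put
\begin{equation}\label{Psi}
\Psi(p,\gl):=(\gl-p)\ln\frac{\gl-p}{1-p}-\gl\ln\gl
=\int_1^\gl\ln\frac{1-p/t}{1-p}\,dt.
\end{equation}
The integrand increases with $p$. Also, $\ln(1-p/t)\ge t^{-1}\ln(1-p)$ by
concavity, and therefore
\begin{equation}\label{Psi2}
e^{-\mu\Psi(p,\gl)}\le(1-p)^{(\gl-1-\ln\gl)\mu}.
\end{equation}

\section{The best bound for the upper tail}

There are two kinds of extremal sums. Let $X^*\in\cG(\mu,p)$ be the sum with
$n_0$ terms in which all parameters, with at most one exception, equal $p$ or 1.
Its distribution is determined by these conditions. If $p\mu$ is an integer,
then $X^*\sim\NB(p\mu,p)$. Next, for an integer $b$ with $1\le b\le\mu$, let
\begin{equation}
r_b:=\frac{b}{\mu-(n_0-b)_+},\qquad X^{[b]}\sim(n_0-b)_++\NB(b,r_b).
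\end{equation}
Since a $\Ge(1)$ variable equals 1, we have $X^{[b]}\in\cG(\mu,p)$ when $r_b\ge p$.

\begin{theorem}\label{Tmain}
Let $k>\mu$ be an integer, and let $\cB$ be the set of integers $b\in[1,\mu]$
with $p<r_b\le1/(k-\mu)$. Then
\begin{equation}\label{main}
\max_{X\in\cG(\mu,p)}\P(X\ge k)
=\max\Bigl\{\P(X^*\ge k),\ \max_{b\in\cB}\P(X^{[b]}\ge k)\Bigr\},
\end{equation}
where an empty maximum is $0$.
\end{theorem}

The set $\cB$ is empty when $k\ge\mu+1/p$. Taking $k=\lceil x\rceil$, we get the
following.

\begin{corollary}\label{Cmain}
For any $X\in\cG(\mu,p)$ and any real $x\ge\mu+1/p$,
\begin{equation}
\P(X\ge x)\le\P(X^*\ge x).
\end{equation}
\end{corollary}

We prove the theorem by passing to gamma variables and perturbing a maximizer.
(Hoeffding \cite{H} used such perturbations for Bernoulli sums. For positive
combinations of gamma variables, the connection with modes in \eqref{pair} below
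goes back to \cite{BDHP} and \cite{SB}, see also \cite{Hallman}, and
Lemma~\ref{Lone} adapts an argument of Sz\'ekely and Bakirov \cite{SB}.
The main additional steps here are Lemmas \ref{Lmode}, \ref{Lnone}
and~\ref{Lremove}.)

Call a finite sum $Z=\sum_{j\ge0}c_j\Gamma_{a_j}$ \emph{admissible} if, after
terms with $c_j=0$ have been deleted, $c_0=-1$, $a_0\ge1$, some $c_j$ is
positive, and $\sum_j a_j>2$. (All $a_j$ are positive.) The characteristic
function of $Z$ is then $O(|t|^{-\sum a_j})$. Hence $Z$ has a density $f$ with a
bounded continuous derivative, and $f'(0)$ depends continuously on the
parameters. Moreover, $f>0$ everywhere. The density $f_c$ of $Z+cW$ satisfies
\begin{equation}\label{res}
f_c(x)=\E f(x-cW),\qquad f_c+cf_c'=f.
\end{equation}
We shall use Yamazato's theorem \cite{Y} that every self-decomposable
distribution on $\mathbb R$ is unimodal. It applies to all linear combinations
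of independent gamma variables.

\begin{lemma}\label{Luni}
Let $Z$ be admissible. If $f'(0)\ge0$, then $f$ is non-decreasing on
$(-\infty,0]$. If $f'(0)\le0$, then $f$ is non-increasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
By unimodality, it is enough to show that $f'(0)=0$ implies $f\le f(0)$.
Let $g$ be the density obtained when $a_0$ is lowered by 1. It is continuous and
unimodal, and $f(x)=e^x\int_x^\infty e^{-y}g(y)\,dy$. Thus $f'=f-g$, so
$g(0)=f(0)>0$ and
\begin{equation}\label{uni}
e^{-x}\bigl(f(x)-f(0)\bigr)=\int_x^\infty e^{-y}\bigl(g(y)-g(0)\bigr)\,dy.
\end{equation}
The integral vanishes for $x=0$ and the integrand is negative for large $y$, so
the integrand is positive for some $y>0$. By unimodality it is then $\le0$ on
$(-\infty,0]$, $\ge0$ on some interval $[0,y_1]$, and $\le0$ on $[y_1,\infty)$.
Since \eqref{uni} vanishes at $0$ and at $\infty$, it is $\le0$ for all $x$.
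\end{proof}

\begin{lemma}\label{Lmode}
Let $Z$ be admissible, let $\beta,\gamma$ be real, and put
$Q(c):=c(c-\beta)(c-\gamma)$.

\textup{(i)} If $f'(0)=0$, then $A_j:=(f(0)-f_{c_j}(0))/c_j^2\ge0$ and
\begin{equation}\label{id}
\sum_j a_jQ(c_j)A_j=(\E Z-\beta-\gamma)f(0).
\end{equation}

\textup{(ii)} If $f'(0)\ge0$ and every $Q(c_j)\ge0$, then $\E Z\ge\beta+\gamma$.

\textup{(iii)} If $f'(0)\le0$ and every $Q(c_j)\le0$, then $\E Z\le\beta+\gamma$.
\end{lemma}

\begin{proof}
(i). Lemma~\ref{Luni} and \eqref{res} show that $A_j\ge0$. The size-biased
version of $\Gamma_a$ is $\Gamma_a+W$, and hence
\begin{equation}
xf(x)=\sum_j a_jc_jf_{c_j}(x).
\end{equation}
Differentiation and \eqref{res} give
\begin{equation}\label{sb2}
f(x)+xf'(x)=\sum_j a_j\bigl(f(x)-f_{c_j}(x)\bigr).
\end{equation}
We evaluate both identities at 0. We also differentiate \eqref{sb2} at 0, where
the left-hand side has derivative $2f'(0)=0$ and $f_{c_j}'(0)=c_jA_j$. The result is
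\[
\sum_j a_jc_j^3A_j=f(0)\E Z,\qquad
\sum_j a_jc_j^2A_j=f(0),\qquad
\sum_j a_jc_jA_j=0,
\]
which proves \eqref{id}.

(ii). Consider $Z-\Gamma_\tau$ for $\tau\ge0$. As $\tau\to\infty$, we have
$(Z-\Gamma_\tau)/\tau\to-1$ in probability. So for large $\tau$ the density is not
non-decreasing on $(-\infty,0]$, and its derivative at 0 is negative by
Lemma~\ref{Luni}. This derivative therefore vanishes for some $\tau\ge0$, and
then (i) yields $\E Z-\tau\ge\beta+\gamma$.

(iii). Argue in the same way with $Z+c_j\Gamma_\tau$, where $c_j>0$.
\end{proof}

We return to $X\in\cG(\mu,p)$, and suppose that $k>n$. Put
\begin{equation}\label{not}
v_i:=\frac1{p_i}-1,\quad V:=\frac1p-1,\quad \nu:=\mu-n,\quad
\ell:=k-n,\quad d:=k-\mu.
\end{equation}
Thus $0\le v_i\le V$ and $\sum_i v_i=\nu$. The variable $X_i-1$ is mixed Poisson
with random mean $v_iW_i$, and the $\ell$th point of a unit Poisson process is
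distributed as $\Gamma_\ell$. Consequently,
\begin{equation}\label{rep}
\P(X\ge k)=\P\Bigl(\sum_{i=1}^n v_iW_i-\Gamma_\ell\ge0\Bigr).
\end{equation}

We need this expression also for negative $v_i$ and for other shapes. Let
$\xi_1,\dots,\xi_m$ be independent copies of $\Gamma_a$. For $v\in\mathbb R^m$
with $\max_i v_i>0$, define
\begin{equation}
S_v:=\sum_{i=1}^m v_i\xi_i-\Gamma_\ell,\qquad T(v):=\P(S_v\ge0).
\end{equation}
If $\ell\ge2$ or $(s,t)\ne(0,0)$, then $S_v+sW+tW'$ is admissible, and we let
$h(s,t)$ be the derivative of its density at 0. When $a\sum_i v_i=\nu$, its mean is
\begin{equation}\label{mean}
\E(S_v+sW+tW')=s+t-d.
\end{equation}

Let $g_\ell$ be the density of $\Gamma_\ell$, which is bounded. By dominated
convergence and size-biasing, $T$ is continuously differentiable, and
$\partial_iT=\E\bigl(\xi_ig_\ell(\sum_j v_j\xi_j)\bigr)$ is $a$ times the density
of $S_v+v_iW$ at 0. As in \eqref{res}, this density equals $F+v_jF'$, where $F$ is
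the density of $S_v+v_iW+v_jW'$. Hence
\begin{equation}\label{pair}
(\partial_i-\partial_j)T(v)=-a(v_i-v_j)h(v_i,v_j).
\end{equation}
By \emph{spreading} two coordinates $v_i\ge v_j$ we mean replacing them by
$v_i+\eps$ and $v_j-\eps$ for a small $\eps>0$. By \eqref{pair} and continuity,
this strictly increases $T$ if $h(v_i,v_j)<0$, and strictly decreases $T$ if
$h(v_i,v_j)>0$. The case $v_i=v_j$ is included.

\begin{lemma}\label{Lone}
Let $\ell\ge2$, $\nu>0$ and $\omega\in\{-1,0\}$. Suppose that $v$ maximizes $T$ on
$\{v\in[\omega,V]^m:a\sum_i v_i=\nu\}$, and let $y:=\max_i v_i$. Then
$h(y,v_j)\le0$ whenever $v_j<y$, and at most one coordinate of $v$ lies in
$(\omega,y)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{pair}, since $y$ and $v_j$ can be moved
towards each other.

Suppose that two coordinates $r,s$ satisfy $\omega<r\le s<y$. Let $F$ be the
density of the admissible variable $S_v+rW'$, so that $h(t,r)=\E F'(-tW)$.
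If $F'(0)\ge0$, then Lemma~\ref{Luni} gives $h(y,r)>0$, contrary to the first
claim. Hence $F'(0)<0$, and $F$ has a mode $-x_0<0$. It follows that $h(t,r)<0$
for $t\le0$. For $t>0$,
\begin{equation}
te^{x_0/t}h(t,r)=\int_0^\infty F'(-x)e^{(x_0-x)/t}\,dx.
\end{equation}
This is strictly increasing in $t$, because $F'(-x)\le0$ for $x<x_0$ and
$F'(-x)\ge0$ for $x>x_0$. As $h(y,r)\le0$, we conclude that $h(s,r)<0$, whatever
the sign of $s$. Spreading $s$ and $r$ now increases $T$, a contradiction.
\end{proof}

\begin{lemma}\label{Lnone}
Suppose, in Lemma~\ref{Lone}, that $a=1$, $\omega=0$, $d>0$ and $y<V$. Then every
coordinate of $v$ equals $0$ or $y$.
\end{lemma}

\begin{proof}
Otherwise $v$ consists of $b\ge1$ maximal coordinates, one smaller coordinate
$u_0>0$, and possibly some zeros. Let $\bar u:=\nu/(b+1)>u_0$. For
$0<u\le\bar u$, replace $u_0$ by $u$ and the maximal coordinates by
$y=y(u):=(\nu-u)/b$. Along this path $T$ has a local maximum at $u_0$, and by
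\eqref{pair},
\begin{equation}\label{dT}
\frac{dT}{du}=(y-u)H(u),
\end{equation}
where $H(u):=f'(0)$ and $f$ is the density of
$Z=y\Gamma_{b+1}+u\Gamma_2-\Gamma_\ell$.

We compute $H'$ at a zero $u<\bar u$ of $H$. Characteristic functions show that
$\partial f/\partial c_j=-a_jf_{c_j}'$. When $f'(0)=0$, \eqref{res} gives
$f_{c_j}''(0)=-A_j$. Labelling the $A_j$ by their coefficients, we thus have
\begin{equation}
H'(u)=2A_u-\frac{b+1}{b}A_y.
\end{equation}
By \eqref{mean} and \eqref{id}, with $(\beta,\gamma)=(-1,y)$ and $(-1,u)$,
\begin{align*}
2u(u+1)(u-y)A_u&=(1+u-d)f(0),\\
(b+1)y(y+1)(y-u)A_y&=(1+y-d)f(0).
\end{align*}
Therefore
\[
H'(u)=\frac{f(0)}{y-u}\biggl(\frac{d-1-u}{u(u+1)}+\frac{d-1-y}{by(y+1)}\biggr).
\]
Since $by+u=\nu$, this has the same sign as
\begin{equation}
K(u):=d(by^2+u^2+\nu)-\nu(1+u)(1+y).
\end{equation}
The function $K$ is strictly decreasing on $(0,\bar u]$, since for $u<\bar u$,
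\[
K'(u)=-2d(y-u)-\nu\bigl(1+y-(1+u)/b\bigr)<0.
\]

At the local maximum we have $H(u_0)=0$ and $H'(u_0)\le0$. Thus $K(u_0)\le0$, and
$K<0$ on $(u_0,\bar u]$. As $K(\bar u)=\nu(1+\bar u)(d-1-\bar u)$, we get
$d<1+\bar u$. This forces $H(\bar u)>0$, for otherwise Lemma~\ref{Lmode}(iii)
with $(\beta,\gamma)=(-1,\bar u)$ would give $2\bar u-d\le\bar u-1$.

Let $u_1$ be the last zero of $H$ in $[u_0,\bar u)$. Then $H'(u_1)\ge0$, so
$K(u_1)\ge0$ and hence $u_1=u_0$. By \eqref{dT}, $T$ is then strictly increasing
on $[u_0,\bar u]$, which is a contradiction.
\end{proof}

The last lemma changes the number of terms. Its second case is used in
Section~\ref{Slower}.

\begin{lemma}\label{Lremove}
Let $X\in\cG(\mu,p)$ have $n$ terms, where $n_0<n<k$, $\nu>0$ and some $v_i=0$.
Then there is $X'\in\cG(\mu,p)$ such that $\P(X'\ge k)>\P(X\ge k)$ if $d\ge1$,
and $\P(X'\ge k)<\P(X\ge k)$ if $d\le-V$.
\end{lemma}

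\begin{proof}
Take $a=1$ and $m=n$, and let $v_n=0$. For $\theta\ge\theta_0:=\min_{i<n}v_i$,
replace $v_i$ by $\max(v_i,\theta)$ for $i<n$, and $v_n$ by
$u:=-\sum_{i<n}(\theta-v_i)_+$. This preserves the sum of the coordinates. Since
\[
\sum_{i<n}(V-v_i)=\frac{n-1}p-\mu+1\ge1,
\]
we reach $u=-1$ at some $\theta_1\le V$. At that point the term $-\xi_n$ combines
with $-\Gamma_\ell$ to give $-\Gamma_{\ell+1}$. By \eqref{rep}, $T$ then equals
$\P(X'\ge k)$ for some $X'\in\cG(\mu,p)$ with $n-1$ terms.

For all but finitely many $\theta\in(\theta_0,\theta_1)$, \eqref{pair} shows that
$dT/d\theta$ is a positive multiple of $-h(\theta,u)$. The variable that defines
$h(\theta,u)$ has mean $\theta+u-d$, and its coefficients lie in
$\{-1,u\}\cup[\theta,V]$, where $-1<u<0<\theta$.
If $h(\theta,u)\ge0$, then Lemma~\ref{Lmode}(ii) with
$(\beta,\gamma)=(-1,\theta)$ gives $d\le1+u<1$.
If $h(\theta,u)\le0$, then Lemma~\ref{Lmode}(iii) with
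$(\beta,\gamma)=(u,V)$ gives $d\ge\theta-V>-V$.
Thus $T$ is strictly increasing along the path if $d\ge1$, and strictly
decreasing if $d\le-V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
The sums on the right of \eqref{main} belong to $\cG(\mu,p)$. There are finitely
many possible $n$, all less than $k$, so by compactness there is a maximizer $X$.
We may assume that the maximum is positive, and then $\nu>0$. We show that $X$ is
distributed as one of the sums on the right.

If $\ell=1$, then $\P(X\ge k)=1-\prod_i p_i$. The arithmetic--geometric mean
inequality for the numbers $1/p_i$ shows that every $p_i=n/\mu=r_n$. If $r_n=p$,
we have $X^*$. Otherwise we have $X^{[n]}$, and $n\in\cB$ because $d=1-\nu<1$.

Now let $\ell\ge2$, and apply Lemma~\ref{Lone} with $a=1$, $m=n$ and $\omega=0$.
If some $v_i=0$, then $h(y,0)\le0$, and Lemma~\ref{Lmode}(iii) with
$(\beta,\gamma)=(-1,y)$ gives $d\ge1$. By Lemma~\ref{Lremove}, therefore,
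\begin{equation}\label{alt}
n=n_0\quad\text{or}\quad\min_i v_i>0.
\end{equation}

Suppose that $y=V$. Then all coordinates but at most one are $0$ or $V$. If none
is 0, then $\mu>(n-1)/p$, so $n=n_0$ in both cases of \eqref{alt}. Thus we have $X^*$.

Suppose finally that $y<V$. By Lemma~\ref{Lnone}, some $b\ge1$ coordinates equal
$y$ and the others vanish, and $n-b=(n_0-b)_+$ by \eqref{alt}. Thus we have
$X^{[b]}$, with $r_b=1/(1+y)>p$. If $b=1$, this is $X^*$. If $b\ge2$, then
$h(y,y)\ge0$, since spreading cannot increase $T$. Lemma~\ref{Lmode}(ii) with
$(\beta,\gamma)=(-1,y)$ then gives $d\le1+y$, so $b\in\cB$.
\end{proof}

\begin{remark}
In Corollary~\ref{Cmain}, $1/p$ cannot be replaced by $c/p$ with a constant $c<1$.
Indeed, let $p$ be small and $p\mu$ slightly less than 2. Then $X^*$ has
$v=(V,u)$ with $u/V$ close to 1. If $X^*$ is a maximizer, then $h(V,u)\le0$, and
Lemma~\ref{Lmode}(iii) with $(\beta,\gamma)=(-1,V)$ gives $k-\mu\ge1+u$.
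\end{remark}

\begin{remark}
Let $Y$ be a sum of independent log-concave variables $Y_i$ on $\{1,2,\dots\}$, as
in \cite{MM}, with $\E Y_i\le1/p$ and $\E Y=\mu$. Then, for integers $k>\mu$,
$\P(Y\ge k)$ is at most $e$ times \eqref{main}. This follows by a standard
argument, cf.\ \cite{Bentkus}. By \cite[Theorem 2.3]{MM}, $Y_i$ is smaller in the
convex order than $X_i\sim\Ge(1/\E Y_i)$, and hence $Y$ is smaller than $X$. We
may assume that $X$ is not constant. Its tail is a log-concave sequence, so for
some $\gamma>0$ we have $\P(X>t)\le e^{-\gamma(t-k)}\P(X\ge k)$ for all real $t$.
Thus $\P(Y\ge k)\le\E(1+\gamma(X-k))_+\le e\P(X\ge k)$.
\end{remark}

\section{An explicit bound}

The next bound has the same form as \eqref{janson}.

\begin{theorem}\label{Texpl}
For any $X\in\cG(\mu,p)$ and any $\gl>1$,
\begin{equation}\label{expl}
\P(X\ge\gl\mu)\le
\frac{\sqrt{1-p/\gl}}{(\gl-1)\sqrt{2\pi p\mu}}\,e^{-\mu\Psi(p,\gl)}.
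\end{equation}
If $X\sim\NB(n,p)$ and $\gl\mu$ is an integer, then the ratio of the two sides
tends to $1$ as $n\to\infty$ and $(\gl-1)\sqrt n\to\infty$, uniformly in $p$.
\end{theorem}

By \eqref{Psi2}, this is smaller than \eqref{janson} whenever
$(1-\gl^{-1})\sqrt{2\pi p\mu}\ge1$. The exponent $\Psi$ already occurs as an
intermediate step in the proof of \eqref{janson} in \cite{J}, and in \cite{JLWZ};
the new part is the factor in front. For $p=0.1$, $\mu=100$ and $\gl=2$, the
bounds \eqref{janson}, \eqref{expl} and \eqref{main} are about $0.0197$, $0.0044$
and $0.0038$.

\begin{proof}
Let $x:=\gl\mu$ and $k:=\lceil x\rceil$, and use the notation \eqref{not}. We may
assume $\nu>0$. We claim that for some $r\in[p,1)$, with $\alpha:=r\mu$,
\begin{equation}\label{two}
\P(X\ge k)\le\P\bigl((r^{-1}-1)\Gamma_\alpha-\Gamma_{k-\alpha}\ge0\bigr).
\end{equation}
If $\ell=1$, this holds with $r=n/\mu$, by the arithmetic--geometric mean
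inequality and \eqref{rep}.

If $\ell\ge2$, we split each $W_i$ in \eqref{rep} into $N$ independent copies of
$\Gamma_{1/N}$, a device used in \cite{Hallman}. This shows that $\P(X\ge k)$ is
at most the maximum in Lemma~\ref{Lone} with $a=1/N$, $m=nN$ and $\omega=-1$. A
maximizer has $b_N$ coordinates equal to some $y_N\in[\nu/n,V]$, and all the
others but at most one equal to $-1$. Along a subsequence, $y_N\to y$ and
$b_N/N\to\alpha$. Since $a\sum_i(1+v_i)=\mu$, we have $\alpha(1+y)=\mu$. Moreover,
$S_v$ converges in distribution to $y\Gamma_\alpha-\Gamma_{k-\alpha}$, which has
no atoms. Hence \eqref{two} holds with $r=1/(1+y)$.

Replacing $k$ by $x$ can only increase the right-hand side of \eqref{two}. Thus
$\P(X\ge x)\le\P(U\ge r)$, where $U\sim\operatorname{Beta}(\alpha,x-\alpha)$. The
derivative of $-t^\alpha(1-t)^{x-\alpha}$ is
$(xt-\alpha)t^{\alpha-1}(1-t)^{x-\alpha-1}$, and so
\begin{equation}\label{beta}
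\E\bigl((xU-\alpha)\mathbf 1\{U\ge r\}\bigr)
=\frac{r^\alpha(1-r)^{x-\alpha}}{\mathrm B(\alpha,x-\alpha)}
=\sqrt{\frac{\alpha(1-r/\gl)}{2\pi}}\,e^{-\mu\Psi(r,\gl)-\delta}.
\end{equation}
Here $0<\delta<\frac1{12\alpha}+\frac1{12(x-\alpha)}$, because the remainder in
Stirling's formula for $\ln\Gamma(t)$ is decreasing and lies in $(0,1/(12t))$. On
the event $U\ge r$ we have $xU-\alpha\ge(\gl-1)\alpha$. This proves \eqref{expl}
with $r$ in place of $p$. Since the right-hand side of \eqref{expl} decreases in
$p$, \eqref{expl} follows.

For the last statement, \eqref{rep} gives $\P(X\ge x)=\P(U\ge p)$ with $r=p$ and
$\alpha=n$. We have $x-n\ge d\ge(\gl-1)n\to\infty$, so $\delta\to0$ and we may
assume $d\ge1$. On $[p,1)$ the logarithmic derivative of the density of $U$ is at
most $-1/p-(d-1)/(1-p)\le-d$. Hence $\E(U-p\mid U\ge p)\le1/d$, and
\[
1\le\frac{\E(xU-n\mid U\ge p)}{(\gl-1)n}\le1+\frac{\gl}{(\gl-1)^2n}\to1.
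\]
The statement now follows from \eqref{beta}.
\end{proof}

\section{A normal bound}

As pointed out in \cite[Remark 2.7]{J}, the exponent in \eqref{janson} may be far
too small for a particular sum in the range of the central limit theorem. We now
give a bound without this defect. Let $\bPhi$ be the standard normal tail
function, and let
\begin{equation}\label{I}
I(x):=\sup_{t\ge0}\bigl(tx-\ln\E e^{tX}\bigr).
\end{equation}

\begin{theorem}\label{Tnormal}
For any $p_1,\dots,p_n\in(0,1]$, not all equal to $1$, and any integer $j>\mu$,
\begin{equation}\label{normal}
\P(X>j)\le\bPhi\bigl(\sqrt{2I(j)}\bigr).
\end{equation}
\end{theorem}

For equal $p_i$ this is equivalent to one of the binomial inequalities of Zubkov
and Serov \cite{ZS}; see also Harremo\"es \cite{Har}. The best bound obtainable
from Markov's inequality for $e^{tX}$ is $\P(X\ge j)\le e^{-I(j)}$. At the price
of the strict inequality $X>j$, \eqref{normal} multiplies it by a factor of at
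most $\min\{\frac12,(4\pi I(j))^{-1/2}\}$.

\begin{corollary}\label{Cvar}
Let $X\in\cG(\mu,p)$ have variance $\sigma^2>0$, and put
$\tilde\mu:=p\sigma^2/(1-p)$. Then, for any integer $j>\mu$,
\begin{equation}\label{var}
\P(X>j)\le\bPhi\Bigl(\sqrt{2\tilde\mu\,\Psi\bigl(p,1+(j-\mu)/\tilde\mu\bigr)}\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
Let $\kappa_r$ be the cumulant generating function of a centred $\Ge(r)$
variable. For $p\le r<1$ and $0\le t<-\ln(1-p)$, the ratio
\[
\kappa_r''(t)/\kappa_r''(0)=e^t\bigl(1-(r^{-1}-1)(e^t-1)\bigr)^{-2}
\]
is largest at $r=p$. Hence
$\ln\E e^{t(X-\mu)}\le\sigma^2\kappa_p(t)/\kappa_p''(0)=p\tilde\mu\kappa_p(t)$.
Since $\sup_{t\ge0}(t\eps-p\kappa_p(t))=\Psi(p,1+\eps)$ for $\eps\ge0$, we obtain
$I(j)\ge\tilde\mu\Psi(p,1+(j-\mu)/\tilde\mu)$.
\end{proof}

To prove the theorem we integrate along the path of steepest descent, and compare
the result pointwise with Craig's formula \cite{Craig}
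\begin{equation}\label{craig}
\bPhi\bigl(\sqrt{2I}\bigr)=\frac1\pi\int_0^{\pi/2}e^{-I/\cos^2\varphi}\,d\varphi
=\frac1\pi\int_I^\infty e^{-J}\arccos\sqrt{I/J}\,dJ,\qquad I>0.
\end{equation}
(The first equality comes from polar coordinates for a standard normal vector in
the plane, and the second from an integration by parts.) The comparison rests on
the following lemma.

\begin{lemma}\label{Lratio}
Let $s_0>0$, and let $s$ be a complex number with $\varphi:=\arg s\in(0,\pi)$.
For $0\le c<1/s_0$, put
\[
\Theta(c):=-\arg(1-cs),\qquad L(c):=-\ln(1-cs_0)+\cos^2\varphi\,\ln|1-cs|.
\]
Then $L/\Theta$ is non-decreasing on $(0,1/s_0)$.
\end{lemma}

\begin{proof}
Write $s=\xi+i\eta$. Then $\Theta'(c)=\eta/|1-cs|^2>0$ and
\[
\eta\frac{L'(c)}{\Theta'(c)}
=\frac{s_0|1-cs|^2}{1-cs_0}+\xi^2\Bigl(c-\frac{\xi}{|s|^2}\Bigr).
\]
The derivative of the right-hand side is $|s-s_0|^2(1-cs_0)^{-2}-\eta^2\ge0$.
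Thus $L$ is a convex function of $\Theta$, and both vanish at $c=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tnormal}]
Terms with $p_i=1$ only shift $X$, so we may assume that every $q_i:=1-p_i>0$.
Write $I=I(j)$ and $s:=1-1/z$. The function $z^{-j}\E z^X$ extends to the rational
function
\begin{equation}\label{F}
F(z):=z^{n-j}\prod_{i=1}^n\frac{p_i}{1-q_iz}
=(1-s)^j\prod_{i=1}^n\Bigl(1-\frac s{p_i}\Bigr)^{-1},
\end{equation}
and
\begin{equation}\label{F'}
\frac{zF'(z)}{F(z)}=\sum_{i=1}^n\frac{q_iz}{1-q_iz}-(j-n).
\end{equation}
On $(0,1/\max_i q_i)$, \eqref{F'} increases strictly to $\infty$, and at $z=1$ it
equals $\mu-j<0$. It thus has a unique zero $z_0>1$ there, and
$F(z_0)=e^{-I}<1$. Put $s_0:=1-1/z_0$; then $0<s_0<\min_i p_i$.

We first construct the path. For $z=Re^{i\psi}$ with $0<\psi<\pi$, a branch of
$\arg F(z)$ is
\begin{equation}\label{argF}
-\sum_{i=1}^n\arg(1-q_iz)-(j-n)\psi.
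\end{equation}
Since \eqref{F'} has positive imaginary part, \eqref{argF} has a positive
derivative in $R$. It increases from $-(j-n)\psi$ to $n\pi-j\psi$. Hence, for
$0<\psi<n\pi/j$, it vanishes at a unique $R=R(\psi)$, which is a smooth function
of $\psi$.

For fixed $R<1/\max_i q_i$, \eqref{argF} divided by $\psi$ tends to $RF'(R)/F(R)$
as $\psi\to0$. Therefore $R(\psi)\to z_0$ as $\psi\to0$. At $\psi=n\pi/j$,
\eqref{argF} is negative for every $R$, so $R(\psi)\to\infty$ as $\psi\to n\pi/j$.
We have thus obtained a path from $z_0$ to $\infty$ in the upper half-plane on
which $J:=-\ln F(z)$ is real. Since $F'\ne0$ there, $dJ/d\psi$ never vanishes, and
$J$ increases from $I$ to $\infty$.

Summing Cauchy's formula for the point probabilities gives
\[
\P(X>j)=\frac1{2\pi i}\oint_{|z|=z_0}\frac{F(z)\,dz}{z(z-1)}
=\frac1\pi\operatorname{Im}\int\frac{F(z)\,dz}{z(z-1)},
\]
where the last integral is over the upper half of the circle. We may continue it
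from $-z_0$ to $-\infty$ along the real axis, where the integrand is real. All
poles are in $[0,\infty)$, $z_0$ is not a pole, and the integrand is
$O(|z|^{-2})$ at infinity. We may therefore use our path instead. On it,
$dz/(z(z-1))=ds/s$ and $\varphi:=\arg s\in(0,\pi)$, with $\varphi\to0$ at $z_0$.
Hence, integrating by parts,
\begin{equation}\label{sd}
\P(X>j)=\frac1\pi\int e^{-J}\,d\varphi=\frac1\pi\int_I^\infty e^{-J}\varphi\,dJ.
\end{equation}

Fix a point of the path, and apply Lemma~\ref{Lratio}. We have $\Theta(1)=\psi$
and $\Theta(1/p_i)=\psi-\arg(1-q_iz)$, so the vanishing of \eqref{argF} says that
$\sum_i\Theta(1/p_i)=j\Theta(1)$. By \eqref{F} and the lemma,
\[
J\cos^2\varphi-I=\sum_{i=1}^nL(1/p_i)-jL(1)
\ge\frac{L(1)}{\Theta(1)}\Bigl(\sum_{i=1}^n\Theta(1/p_i)-j\Theta(1)\Bigr)=0.
\]
In particular $\cos\varphi\ne0$, so $\varphi<\pi/2$ on the whole path by
continuity. Thus $\varphi\le\arccos\sqrt{I/J}$, and \eqref{normal} follows from
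\eqref{sd} and \eqref{craig}.
\end{proof}

\begin{remark}
Suppose that $p\sigma\to\infty$ and $(j-\mu)/\sigma\to u\in(0,\infty)$. Then both
sides of \eqref{var} tend to $\bPhi(u)$. For the left-hand side this is
Lyapunov's central limit theorem, since $\E(X_i-\E X_i)^4\le10p^{-2}\Var X_i$.
For the right-hand side, use $\partial_\gl^2\Psi=p/(\gl(\gl-p))$ and
$(j-\mu)/\tilde\mu=o(1-p)$.
\end{remark}

\section{An upper bound for the lower tail}\label{Slower}

The sum $X^*$ is extremal also at distance at least $1/p$ below the mean. In that
range we thus obtain the best possible form of \cite[Theorem 3.1]{J}. We do not
determine the maximum for $\mu-1/p<x<\mu$.

\begin{theorem}\label{Tlower}
For any $X\in\cG(\mu,p)$ and any real $x\le\mu-1/p$,
\begin{equation}
\P(X\le x)\le\P(X^*\le x).
\end{equation}
\end{theorem}

\begin{proof}
Let $k:=\lfloor x\rfloor+1$, so that $d\le-V$, and let $X$ minimize $\P(X\ge k)$
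in $\cG(\mu,p)$. We may assume $\P(X\le x)>0$. Then $n\le x<\mu$, and thus
$\ell\ge1$ and $\nu>0$.

Suppose that two coordinates $r\le s$ of $v$ lie in $(0,V)$. Spreading them cannot
decrease $T$, so $h(s,r)\le0$. Lemma~\ref{Lmode}(iii) with
$(\beta,\gamma)=(-1,V)$ gives $s+r-d\le V-1$, which contradicts $d\le-V$. Hence
all coordinates but at most one are $0$ or $V$. If one of them is 0, then $n=n_0$
by Lemma~\ref{Lremove}. Otherwise $\mu>(n-1)/p$, and again $n=n_0$. Thus $X$ is
distributed as $X^*$.
\end{proof}

\section{Exponential distributions}

Finally, let $X=\sum_{i=1}^nW_i/\rho_i$ be a sum of independent exponential
variables with rates $\rho_i\ge\rho>0$ and total mean $\mu$. We keep the
definition \eqref{I}, and now put $n_0:=\lceil\rho\mu\rceil$ and
\begin{equation}
X^*:=\rho^{-1}\bigl(\Gamma_{n_0-1}+(\rho\mu-n_0+1)W\bigr).
\end{equation}

\begin{theorem}
Let $X$ be as above, and let $\gl>1$.

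\textup{(i)} With $b$ ranging over integers,
\[
\P(X\ge\gl\mu)\le\max\Bigl\{\P(X^*\ge\gl\mu),\
\max_{\rho\mu<b\le1/(\gl-1)}\P(\Gamma_b\ge\gl b)\Bigr\},
\]
and for all $\mu,\rho,\gl$ there is a sum $X$ that attains equality.

\textup{(ii)} Furthermore,
\[
\P(X\ge\gl\mu)\le\min\biggl\{
\frac{e^{-\rho\mu(\gl-1-\ln\gl)}}{(\gl-1)\sqrt{2\pi\rho\mu}},\
\bPhi\bigl(\sqrt{2I(\gl\mu)}\bigr)\biggr\}.
\]

\textup{(iii)} If $x\le\mu-1/\rho$, then $\P(X\le x)\le\P(X^*\le x)$.
\end{theorem}

\begin{proof}
As in \cite[Section 5]{J}, we approximate $X$ by $X_N/N$, where
$X_N\in\cG(N\mu,\rho/N)$ has parameters $\rho_i/N$. These classes all have the
same $n_0$. After division by $N$, their sums $X^*$ converge in distribution to
the present $X^*$.

Take $k=\lceil N\gl\mu\rceil$ in Theorem~\ref{Tmain}. If $b<n_0$, then
$b<\rho\mu$, so $r_b<\rho/N$ for large $N$. Hence, for large $N$, every $b\in\cB$
has $r_b=b/(N\mu)$ and $\rho\mu<b\le1/(\gl-1)$. For such $b$, $X^{[b]}/N$
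converges in distribution to $\mu\Gamma_b/b$. All these limits have continuous
distributions, and are sums of exponential variables with rates at least $\rho$
and total mean $\mu$. This proves (i).

Parts (ii) and (iii) follow likewise from Theorems \ref{Texpl}, \ref{Tnormal}
and~\ref{Tlower}. Here we use that $N\Psi(\rho/N,\gl)\to\rho(\gl-1-\ln\gl)$. Also,
$\E e^{tX_N/N}\to\E e^{tX}$ for $t<\min_i\rho_i$, so the functions $I_N$ defined
by \eqref{I} for $X_N$ satisfy $\liminf I_N(k)\ge I(\gl\mu)$.
\end{proof}

\begin{remark}
In the exponential case it was known that $X^*$ is extremal sufficiently far out
in the tails; see \cite{BDHP} and \cite{Hallman}. The distance $1/\rho$ from the
mean that results from (i) and (iii) agrees with the one proposed in
\cite[Conjecture 3]{Hallman}.
\end{remark}

\end{document}
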